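\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Radv}{R_T^{\star}}
\newcommand{\Riid}{R_T^{\mathrm{iid}}}
\newcommand{\Vlow}{\underline{V}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{$m$-Set Adversarial Bandits with Arbitrary Anonymous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of $m$-set adversarial bandits with additive rewards for every finite feedback model that treats the $K$ arms symmetrically. The regret is of order $\sqrt T$ if an explicit linear system is solvable, and of order $T$ otherwise. The $T^{2/3}$ regime of partial monitoring never occurs. In the first case we identify the asymptotic coefficient of $\sqrt T$, up to a factor $\mathcal O(\log^{3/2}K)$, as the value of a one-round estimation problem. Adversaries that are i.i.d.\ over time attain the lower bound. As an application, we classify the Plackett--Luce models in which the learner sees the total reward and the winner. The winner improves on the full-bandit rate if and only if attraction is a nonconstant affine function of reward. At long horizons, a complete ranking gives the same rate as the winner alone under linear attraction, and the full-bandit rate under exponential attraction.
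\end{abstract}

\section{INTRODUCTION}

In an $m$-set bandit \citep{CL12}, a learner repeatedly selects $m$ out of $K$ arms and earns the sum of their adversarially chosen rewards. The regret after $T$ rounds depends sharply on what the learner sees. For $K\ge 2m$, and up to logarithms, it is $\sqrt{mKT}$ when all the selected rewards are revealed and $m^{3/2}\sqrt{KT}$ when only their sum is.

\citet{CP26} recently studied several further kinds of feedback. Revealing the sum and a winner, drawn with probability proportional to its reward, gives the rate $m\sqrt{KT}$. Revealing a uniformly drawn arm and its reward gives the same rate. Revealing the winner and its reward gives linear regret when $m\ge3$. Each case requires its own analysis, and that paper closes with a list of further models to be understood: loser feedback, nonlinear attractions, a no-purchase option, and attractions decoupled from rewards.

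We give the general rule behind these rates. We allow the feedback to be an arbitrary randomized function of hidden states of the selected arms, provided it is \emph{anonymous}, meaning that the mechanism does not depend on the names of the arms. Our main result, Theorem~\ref{th:main}, covers every such model with finitely many states, and every $K>m$. It has two parts.

The first part is a dichotomy. Call a statistic of the feedback a \emph{local estimator} if its mean is the reward of one selected arm plus an arbitrary function of the other selected arms. If a local estimator exists, the regret is of order $\sqrt T$. If none exists, the regret is linear.

The second part gives the dependence on $m$, $K$ and the feedback. Fix some arms of the action, fill the remaining slots at random from a pool, and ask how well the rewards in the pool can be compared after one round. The hardest such problem, weighted by the number of arms that can be exchanged, defines a number $\Gamma$. For large $T$ the minimax regret lies between $c\,\Gamma\sqrt T$ and $c'\,\Gamma\sqrt T\log^{3/2}K$, with universal constants $c,c'$.

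We also give a simpler pair of bounds in terms of the second moment of local estimators, with the upper bound attained by an efficient algorithm. These tools settle the four models listed above for the sum-of-rewards utility; see Table~\ref{tab:summary}. Loser feedback has the same rate as winner feedback, and a no-purchase option does not change the rate. Any non-affine attraction, including the exponential one of the logit model, brings back the full-bandit rate. So does decoupling attractions from rewards.

\textbf{Technical challenges.}
General bounds for partial monitoring leave a gap that grows with the number of actions. Even a factor $\sqrt{\log\binom Km}$ covers the whole distance between two consecutive rates above. To avoid this loss, the learner must explore only in ways that an adversary can force upon it. We use uniform distributions on faces of the $m$-set polytope, chosen so that their width matches the current uncertainty about the best set. A potential equal to the logarithm of an entropy then combines rounds with different amounts of uncertainty. The lower bound has no specific feedback to work with, so we obtain the hard instances by duality from the optimal estimators.

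\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Feedback} & \textbf{Regret} & \textbf{Reference}\\
\midrule
All selected rewards & $\Theta(\sqrt{mKT})$ & \citet{ABL14,LKLS18}\\
Sum & $\widetilde\Theta(m^{3/2}\sqrt{KT})$ & \citet{BCK12,Ito19}\\
Sum + winner, $a(x)=x$ & $\widetilde\Theta(m\sqrt{KT})$ & \citet{CP26}\\
\midrule
Any finite model, no local estimator & $\Theta(T)$ & \textbf{Theorem~\ref{th:main}}\\
Any other finite model & $\widetilde\Theta(\Gamma\sqrt T)$ & \textbf{Theorem~\ref{th:main}}\\
\midrule
Sum + winner, $a$ affine, nonconstant & $\Theta(m\sqrt{KT})$ & \textbf{Theorem~\ref{th:winner}}\\
Sum + winner, any other $a$ & $\Theta(m^{3/2}\sqrt{KT})$ & \textbf{Theorem~\ref{th:winner}}\\
Sum + ranking, $a(x)=x$ & $\Theta(m\sqrt{KT})$ & \textbf{Theorem~\ref{th:ranking}}\\
Sum + ranking, $a(x)=e^{\beta x}$ & $\Theta(m^{3/2}\sqrt{KT})$ & \textbf{Theorem~\ref{th:ranking}}\\
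\bottomrule
\end{tabular}
\caption{Minimax regret at large $T$ for the sum-of-rewards utility. An arm with reward $x$ has attraction $a(x)$. Theorem~\ref{th:main} holds for all $K>m$; the other rows assume $K\ge2m$.}
\label{tab:summary}
\end{table}

\section{RELATED WORKS}

Earlier minimax rates for $m$-sets concern particular forms of feedback. See \citet{ABL14}, \citet{LKLS18} and \citet{ZLW19} for semi-bandit feedback, \citet{BCK12} and \citet{Ito19} for full-bandit feedback, and \citet{ALK20} for the reward of a random arm. \citet{BCC26} give an efficient full-bandit algorithm with optimal high-probability regret. The feedback graphs of \citet{Wen25} and the non-additive utilities of \citet{HWC21} lie outside our model.

Finite partial monitoring games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ \citep{PS01,BFPRS14,LS19a}. The $T^{2/3}$ games are those that are globally but not locally observable, and we show that there are none in our class. The classification does not give sharp dependence on the size of the game. The information ratio \citep{Lat22} and the decision-estimation coefficient \citep{FRSS22} give finer information, but their general upper bounds pay for the number of actions. Linear observation models are studied by \citet{KLK23} and \citet{DEC25}.

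Our proofs build on several known ideas. The reduction to Bayesian regret follows \citet{BDKP15}, and the use of a potential of the posterior follows \citet{RV16} and \citet{LS19b}. The averaging argument that removes one good arm is taken from \citet{Ito19} and \citet{CP26}. Hiding individual rewards behind a shared random parameter is due to \citet{CHK17}. The duality for minimum-variance estimators goes back to \citet{Bar49}, and the uniqueness of symmetric kernels to \citet{Hal46}. Our algorithm uses a two-sided version of the INF regularizer \citep{AB10}, in the spirit of \citet{ZLW19}. It offsets clipping by a bonus, as in heavy-tailed bandits \citep{CZJ24}.

\textbf{Notation.}
We write $[K]=\{1,\dots,K\}$. For $r\in\R^K$ and $S\subseteq[K]$, let $r(S)=\sum_{i\in S}r(i)$ and $\bar r(S)=r(S)/|S|$. For a finitely supported signed measure $\xi$, let $\xi[f]=\sum_z\xi(z)f(z)$. The symmetric difference of sets is $\triangle$, and $D_\Psi$ is the Bregman divergence of $\Psi$.

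\section{PROBLEM STATEMENT}

Let $1\le m<K$. A \emph{feedback model} consists of a set of states $\Z$, a nonconstant reward function $\rho:\Z\to[0,1]$, and a kernel $W$ that maps each element of $\Z^m$ to a finitely supported distribution on a set $\mathcal Y$. The model is known to the learner. It is \emph{finite} if $\Z$ is finite. A state may be just a reward, or it may carry other attributes such as an attraction.

An oblivious adversary fixes $z_1,\dots,z_T\in\Z^K$, which determine the rewards $r_t(i)=\rho(z_t(i))$. In round $t$ the learner plays a set $S_t$ of exactly $m$ arms. These arms are listed by a uniformly random bijection $\sigma:[m]\to S_t$, and the learner observes
\[
O_t=(\sigma,Y),\qquad Y\sim W\big(\cdot\mid z_t(\sigma(1)),\dots,z_t(\sigma(m))\big).
\]
The listing lets the signal refer to an arm through its position. All the models in Table~\ref{tab:summary} have this form. We write $M_S(\cdot\mid z)$ for the law of the observation when $S$ is played against $z$, and $M_S\xi=\sum_z\xi(z)M_S(\cdot\mid z)$. The regret is
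\[
R_T=\max_{|S|=m}\sum_{t=1}^Tr_t(S)-\E\sum_{t=1}^Tr_t(S_t),
\]
and $\Radv$ is its minimax value. We also consider adversaries that draw the vectors $z_t$ independently from an unknown, finitely supported law $P$ on $\Z^K$. The minimax value of $T\max_SP[r(S)]-\E\sum_tr_t(S_t)$ against them is denoted by $\Riid$. Clearly $\Riid\le\Radv$.

Given $\varphi:[m]\times\mathcal Y\to\R$ and a played arm $i$, put $\varphi_i=\varphi(\sigma^{-1}(i),Y)$. The law of $\varphi_i$ depends only on the state $x$ of arm $i$ and on the multiset $u$ of the states of the other $m-1$ played arms. We denote the corresponding expectation by $\E_{x,u}$.

\begin{definition}
The function $\varphi$ is a \emph{local estimator} if, for some function $h$,
\[
\E_{x,u}[\varphi]=\rho(x)+h(u)\qquad\text{for all }x,u.
\]
Taking infima over local estimators, with $\inf\emptyset=\infty$, define
\[
V=\inf_\varphi\sup_{x,u}\E_{x,u}[\varphi^2],\qquad
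\Vlow=\inf_\varphi\sup_\mu\E_{(x,u)\sim\mu^{\otimes m}}\E_{x,u}[\varphi^2],
\]
where $\mu$ ranges over the finitely supported distributions on $\Z$.
\end{definition}

This definition does not involve $K$. Semi-bandit feedback has $V\le1$, with $\varphi_i=r(i)$. Full-bandit feedback has $V\le m^2$, with $\varphi_i=r(S)$. The sum together with a proportional winner $I$ has $V\le m$, with the estimator $\varphi_i=r(S)\ind{I=i}$ of \citet{CP26}.

\begin{definition}
Let $C,D\subseteq[K]$ be disjoint, and suppose that $n=m-|C|$ and $k=|D|$ satisfy $0<n<k$. The \emph{face} $F=(C,D)$ is the family of $m$-sets $S$ with $C\subseteq S\subseteq C\cup D$. Its \emph{width} is $w_F=\min\{n,k-n\}$. The \emph{full face} is $(\emptyset,[K])$.

Let $\E_{F,z}$ denote expectation when a uniformly random $S\in F$ is played against $z$. A map $\psi$ from observations to $\R^D$ is \emph{unbiased on $F$} if $\E_{F,z}[\psi_i]=r(i)-\bar r(D)$ for all $z$ and all $i\in D$. Taking the infimum over such maps, define
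\[
\Lambda_F=\inf_\psi\sup_z\frac1k\sum_{i\in D}\E_{F,z}[\psi_i^2],
\qquad
\Gamma=\max_F\,w_F\sqrt{\Lambda_F}.
\]
\end{definition}

The number $\Lambda_F$ depends on $F$ only through $(n,k)$. In a finite model it is the value of a finite convex program.

\section{REGRET IN THE GENERAL MODEL}

\begin{theorem}\label{th:main}
Consider any finite feedback model and any $K>m$.
\begin{enumerate}
\item[(a)] If there is no local estimator, then $\Radv\ge\Riid\ge cT$ for some $c>0$ and all $T$.
\item[(b)] If there is a local estimator, then $0<\Gamma<\infty$ and, for all sufficiently large $T$,
\[
\frac{\Gamma\sqrt T}{216}\;\le\;\Riid\;\le\;\Radv\;\le\;343\,\log_2(2K)\sqrt{\ln(9m)}\;\Gamma\sqrt T .
\]
\end{enumerate}
\end{theorem}

The constant $c$ and the threshold on $T$ depend on the model and on $K$. The ratio between the two bounds in (b) does not depend on the states, the signals or the kernel.

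The dichotomy rests on the following lemma. It shows that if reward differences can be estimated by playing all the sets, then they can be estimated from two sets that differ by one swap. Anonymity is essential here: with arm-dependent feedback, the rate $T^{2/3}$ occurs already for $m=1$ \citep{ACDK15}.

\begin{lemma}\label{lem:local}
In every feedback model the following hold.
\begin{enumerate}
\item[(i)] If a local estimator exists, then every face has an unbiased map, and $\Lambda_F\le2kV/w_F$.
\item[(ii)] If the full face $F$ has an unbiased map, then a local estimator exists, and $\Lambda_F\ge\frac{(K-1)^2}{mK}\Vlow$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given a local estimator $\varphi$, let
\[
\psi_i=\frac{k-1}{n(k-n)}\sum_{j\in D\setminus\{i\}}\big(\ind{i\in S,\,j\notin S}\,\varphi_i-\ind{j\in S,\,i\notin S}\,\varphi_j\big).
\]
Each of the two events has probability $\frac{n(k-n)}{k(k-1)}$, and $S\setminus\{i,j\}$ has the same conditional law under both. Hence $h$ cancels, and $\E_{F,z}[\psi_i]=\frac1k\sum_{j\in D}(r(i)-r(j))$. By Cauchy--Schwarz,
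\[
\sum_{i\in D}\psi_i^2\le\frac{(k-1)^2}{n^2}\Big(1+\frac n{k-n}\Big)\sum_{j\in S\cap D}\varphi_j^2 .
\]
Thus $\Lambda_F\le(k-1)^2V/(n(k-n))\le2kV/w_F$.

(ii) Let $\psi$ be unbiased on the full face. Replace $\psi_i(\sigma,y)$ by the average of $\psi_{\pi(i)}(\pi\circ\sigma,y)$ over all permutations $\pi$ of $[K]$. This preserves unbiasedness and, by convexity, does not increase the objective defining $\Lambda_F$. There is now a single function $\varphi$ such that $\psi_i=\frac{K-1}m\varphi_i$ whenever $i\in S$.

Fix two states $x,x'$ and let $e(u)=\E_{x,u}[\varphi]-\E_{x',u}[\varphi]-\rho(x)+\rho(x')$. When $1\notin S$, the observation does not depend on $z(1)$. Subtracting the unbiasedness conditions for $\psi_1$ at $z(1)=x$ and at $z(1)=x'$ therefore gives
\[
\sum_{U\subseteq[K]\setminus\{1\},\ |U|=m-1}e(z_U)=0\qquad\text{for all }z(2),\dots,z(K).
\]
Draw these states independently from a finitely supported $\mu$. We obtain $\E_{u\sim\mu^{\otimes(m-1)}}[e(u)]=0$. The left side is a homogeneous polynomial in the masses of $\mu$, and its coefficients are positive multiples of the values of $e$. It vanishes on the simplex, hence identically. So $e=0$ and $\varphi$ is local.

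Finally, for $z\sim\mu^{\otimes K}$, the played arms alone contribute $\frac mK\big(\frac{K-1}m\big)^2\E[\varphi_i^2\mid i\in S]$ to the mean of $\frac1K\sum_i\psi_i^2$. This gives the bound on $\Lambda_F$.
\end{proof}

\subsection{Algorithm}

We first turn any local estimator into an efficient learner. The unknown term $h(u)$ cancels when two arms are tried in the same company. We therefore arrange the action as $m$ slots, each holding either one arm or a pair of arms separated by a coin flip.

Let $\mathcal X=\{x\in[0,1]^K:\sum_ix_i=m\}$. For $x\in\mathcal X\cap(0,1)^K$, put $v_i=x_i(1-x_i)$. \emph{Paired sampling} from $x$ has three steps.
\begin{enumerate}
\item Assign each arm to the left or the right by a fair coin. Join each left arm $i$ to each right arm $j$ by an edge of weight $2v_iv_j/\|v\|_1$. Let $d_i\le2v_i$ be the total weight at arm $i$. Attach to $i$ a pendant edge of weight $x_i-d_i/2$.
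\item Draw a matching with exactly $m$ edges, such that each edge appears with probability equal to its weight.
\item Play the arm of each pendant edge in the matching. Call the other edges of the matching \emph{pairs}, and play one endpoint of each, chosen by an independent fair coin.
\end{enumerate}
For each pair in which $i$ is played and $j$ is left out, set
\begin{equation}\label{eq:est}
\widehat r(i)=\frac{2\varphi_i}{v_i},\qquad\widehat r(j)=-\frac{2\varphi_i}{v_j}.
\end{equation}
Set $\widehat r=0$ on the arms that belong to no pair.

Algorithm~\ref{alg:pma} uses these estimates in mirror ascent with regularizer $\Psi(x)=-\sum_i\sqrt{x_i(1-x_i)}$. There, $\operatorname{clip}(s,\tau)$ is the point of $[-\tau,\tau]$ closest to $s$.

\begin{algorithm}[t]
\caption{Paired mirror ascent}\label{alg:pma}
\begin{algorithmic}[1]
\Statex \textbf{Input:} local estimator $\varphi$, bound $V_\varphi\ge\sup_{x,u}\E_{x,u}[\varphi^2]$, learning rate $\eta$
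\State $x_1=(m/K,\dots,m/K)$
\For{$t=1,\dots,T$}
\State Play $S_t$ by paired sampling from $x_t$, and compute $\widehat r_t$ by \eqref{eq:est}
\State $g_t(i)=\operatorname{clip}\Big(\widehat r_t(i),\frac1{8\eta\sqrt{v_{t,i}}}\Big)+\frac{8\eta V_\varphi}{\sqrt{v_{t,i}}}\,(1-2x_{t,i})$ for all $i\in[K]$
\State $x_{t+1}=\arg\max_{x\in\mathcal X}\ \eta\langle g_t,x\rangle-D_\Psi(x,x_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Upper Bounds}

\begin{lemma}\label{lem:pairs}
Paired sampling is well defined and takes polynomial time. It satisfies
\[
\Pr(i\in S)=x_i,\qquad
\E[\widehat r(i)]=r(i)-\frac{\langle v,r\rangle}{\|v\|_1},\qquad
\E[\widehat r(i)^2]\le\frac{4V_\varphi}{v_i}.
\]
\end{lemma}

\begin{proof}
The graph is bipartite and the weights are nonnegative. They sum to $x_i+d_i/2\le1$ at arm $i$, and to $m$ overall. They thus describe a flow of value $m$ in a network with unit capacities. Such a flow is a convex combination of integral flows of value $m$, computable in polynomial time, and this provides the random matching.

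Arm $i$ is played with probability $(x_i-d_i/2)+d_i/2=x_i$. Averaging over the sides, $\{i,j\}$ is a pair with probability $v_iv_j/\|v\|_1$. Condition on a matching that contains this pair and on the coins of all the other pairs. The other $m-1$ played arms are then fixed, so $h$ cancels. Hence $\widehat r(i)$ has conditional mean $(r(i)-r(j))/v_i$ and conditional second moment at most $4V_\varphi/v_i^2$. Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}\label{th:alg}
In every feedback model, finite or not, and for every $T$, Algorithm~\ref{alg:pma} with $\eta=(176V_\varphi T)^{-1/2}$ satisfies
\[
R_T\le27\sqrt{m(K-m)V_\varphi T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:alg}. For general models we need the upper bound of Theorem~\ref{th:main}, which uses a different, non-constructive argument.

\begin{proof}[Proof Sketch for the upper bound in Theorem~\ref{th:main}]
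By the minimax theorem, we may assume that the adversary draws its sequence from a known prior. Suppose the best set is expected to differ from the currently greedy set by about $w$ swaps. We explore a mixture of faces of width exactly $w$, one for each scale of posterior probability. The current advantage of the greedy set over the best set pays for this exploration.

Up to logarithms, the regret of the round is then $\Gamma\sqrt{\Delta\Phi/w}$, where $\Delta\Phi$ is the expected decrease of a Tsallis entropy $\Phi$ of the posterior. Since $\Phi=\mathcal O(w)$, the ratio $\Delta\Phi/w$ is controlled by the decrease of $\ln(1+\Phi)$, which starts at $\mathcal O(\ln(9m))$. Appendix~\ref{app:upper} gives the full proof.
\end{proof}

\begin{remark}
Some logarithmic factor is necessary in Theorem~\ref{th:main}. For semi-bandit feedback with $m=K-1$, every face has width one and importance weighting gives $\Gamma\le2$. The minimax regret is of order $\sqrt{T\log K}$ \citep{ZLW19}.
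\end{remark}

\subsection{Regret Lower Bounds}

\begin{proof}[Proof Sketch for the lower bounds in Theorem~\ref{th:main}]
Part (a) follows from Lemma~\ref{lem:local}(ii) and linear algebra. For (b), fix a face and a least favorable law for its estimation problem. The best estimator for arm $i$ is a linear combination of likelihood ratios. Its coefficients form a signed measure that raises the mean of arm $i$ relative to the rest of $D$, and whose Fisher information is $\mathcal O(1/\Lambda_F)$. We add small multiples of these measures for $\lceil w_F/2\rceil$ hidden arms. A constant reward margin keeps the learner on the face. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

Restricting to the full face gives a companion to Theorem~\ref{th:alg}, also proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
Let $K\ge2m$. In every feedback model, finite or not,
\[
\liminf_{T\to\infty}\frac{\Riid}{\sqrt T}\ge\frac{\sqrt{mK\Vlow}}{432}.
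\]
\end{theorem}

\begin{remark}
If $K\ge2m$ and $V=\mathcal O(\Vlow)$, the minimax regret at large $T$ is therefore $\Theta(\sqrt{mKVT})$. In general the two quantities can be far apart. For example, let each state consist of a binary reward and a label in $[m]$. Reveal all the played states, but when their labels are distinct, erase the signal with probability $1-\delta$. Then $V\ge1/(4\delta)$ by Cauchy--Schwarz, while $\Vlow\le1+m!/(m^m\delta)$. Theorem~\ref{th:main} remains tight in such models.
\end{remark}

\section{REGRET IN CHOICE MODELS}\label{sec:choice}

In this section the state of an arm is its reward. Fix an attraction function $a:[0,1]\to[0,\infty)$ that is not identically zero, and a no-purchase weight $a_0\ge0$. The learner observes $r(S)$ and an index $I\in S\cup\{0\}$, where
\[
\Pr(I=i)=\frac{a(r(i))}{a_0+\sum_{j\in S}a(r(j))}\qquad(i\in S),
\]
and $I=0$ with the remaining probability. If the denominator vanishes, $I$ is uniform on $S$. The main model of \citet{CP26} is the case $a(x)=x$ and $a_0=0$.

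\begin{theorem}\label{th:winner}
Let $K\ge2m$. The following hold, with $c_0$ and the implied constants depending only on $a$ and $a_0$.
\begin{enumerate}
\item[(i)] If $a$ is affine and nonconstant, then $\Radv=\Theta(m\sqrt{KT})$ for $T\ge c_0Km^2$.
\item[(ii)] Otherwise, $\Radv=\Theta(m^{3/2}\sqrt{KT})$ for $T\ge c_0Km^3$.
\end{enumerate}
The lower bounds hold even if the multiset of the played rewards is also revealed.
\end{theorem}

\begin{proof}[Proof Sketch]
If $a$ is affine and nonconstant, the sum reveals the denominator, and this yields a local estimator with second moment $\mathcal O(m)$. Otherwise, three reward values suffice to raise the mean reward of an arm while keeping its mean attraction fixed. A shared Dirichlet parameter hides the change in the multiset. The full proof is in Appendix~\ref{app:choice}.
\end{proof}

No regularity of $a$ is assumed. Loser feedback, $a(x)=1-x$, falls under (i). It therefore has the same rate as winner feedback, although \citet{CP26} suspected that it would be easier. Exponential attraction falls under (ii). If attractions and rewards are chosen separately, the adversary can keep the attractions constant, so the rate is again that of (ii).

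We next give the learner the sum and a complete Plackett--Luce ranking of $S$, obtained by repeatedly drawing a winner and removing it.

\begin{theorem}\label{th:ranking}
Let $m\ge2$, $K\ge2m$, $\Z=(0,1)$ and $a_0=0$. Set $\gamma=1$ if $a(x)=x$, and $\gamma=3/2$ if $a(x)=e^{\beta x}$ with $\beta\ne0$. When the feedback is the sum and the complete ranking, all sufficiently large $T$ satisfy
\[
10^{-3}\,m^\gamma\sqrt{KT}\le\Radv\le27\,m^\gamma\sqrt{KT}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Give the other $m-1$ arms a common reward. For each value of the sum, the mean of an estimator is then a rational function of one variable. Locality forces these functions to agree across different sums, and their limits and poles give a lower bound on $\Vlow$. See Appendix~\ref{app:choice}.
\end{proof}

Theorem~\ref{th:ranking} is asymptotic, and we have no useful bound on its threshold for $T$. Rankings may still help at shorter horizons.

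\begin{remark}
Two nearby models behave quite differently. Suppose the learner sees the sum and $m$ proportional winners drawn \emph{with} replacement. Multiplying the sum by the winning frequency of an arm gives $V\le2$, and hence the semi-bandit rate.

Suppose instead that the learner sees only one proportional winner and its reward. \citet{CP26} prove linear regret for $m\ge3$ and $K\ge2m$. For $m=2$, let $\varphi_i=r(I)$ if $I=i$, and $\varphi_i=-r(I)$ otherwise. At rewards $x$ and $y$ its mean is $(x^2-y^2)/(x+y)=x-y$. So $V\le1$, and the regret is $\mathcal O(\sqrt{KT})$.
\end{remark}

\section{CONCLUSION}

For finite anonymous feedback and additive rewards, a one-round estimation problem determines the long-horizon minimax regret up to logarithmic factors. Three questions remain. The first is whether an efficient algorithm attains $\Gamma$ in every model. The second is to describe the regret at short horizons, where slightly biased estimators can be useful. The third is to extend the characterization to constrained action sets, and to non-additive utilities such as the reward of the winner.

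\appendix

\section{Proof of Theorem~\ref{th:alg}}\label{app:alg}

The regularizer $\Psi$ is Legendre on $(0,1)^K$, its gradient maps onto $\R^K$, and $x_1$ minimizes it over $\mathcal X$. The iterates therefore stay in $(0,1)^K$. The standard mirror ascent inequality \citep[proof of Theorem~2]{ABL14} states that, for any vectors $g_t$ and any $x^*\in\mathcal X$,
\begin{equation}\label{eq:omd}
\sum_{t=1}^T\langle x^*-x_t,g_t\rangle\le\frac{\Psi(x^*)-\Psi(x_1)}\eta+\frac1\eta\sum_{t=1}^TD_{\Psi^*}\big(\nabla\Psi(x_t)+\eta g_t,\nabla\Psi(x_t)\big).
\end{equation}
Let $x^*$ be the indicator vector of the best set, and let $G=\sqrt{m(K-m)}$. Then $\Psi(x^*)-\Psi(x_1)=G$. By concavity, $\sum_i\sqrt{v_i}\le G$ throughout $\mathcal X$. Our learning rate satisfies $64\eta^2V_\varphi\le1$. Fix a round, condition on the past, and drop the index $t$.

\paragraph{Step 1 (bias).}
We have $|s-\operatorname{clip}(s,\tau)|\le s^2/(4\tau)$. By Lemma~\ref{lem:pairs}, clipping thus changes the mean of $\widehat r(i)$ by at most $b_i=8\eta V_\varphi/\sqrt{v_i}$. Whether $x_i^*$ is $0$ or $1$,
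\[
(x_i^*-x_i)\,\E[\widehat r(i)-g(i)]\le b_i|x_i^*-x_i|-b_i(x_i^*-x_i)(1-2x_i)=2b_iv_i .
\]
The vector $\E[\widehat r\,]-r$ has equal coordinates, so it is orthogonal to $x^*-x$. Hence
\[
\langle x^*-x,r\rangle\le\E\langle x^*-x,g\rangle+16\eta V_\varphi G .
\]

\paragraph{Step 2 (stability).}
The conjugate of $f(x)=-\sqrt{x(1-x)}$ is $f^*(\theta)=\frac12(\theta+\sqrt{1+\theta^2})$, with second derivative $\frac12(1+\theta^2)^{-3/2}$. At $\theta=f'(x_i)$ we have $\sqrt{1+\theta^2}=1/(2\sqrt{v_i})$. Moreover, $|\eta g(i)|\le1/(4\sqrt{v_i})$.

The function $\sqrt{1+\theta^2}$ is $1$-Lipschitz, so $(f^*)''\le32v_i^{3/2}$ between $\theta$ and $\theta+\eta g(i)$. Coordinate $i$ therefore contributes at most $16v_i^{3/2}\eta^2g(i)^2$ to the divergence in \eqref{eq:omd}. Since
\[
\E[g(i)^2]\le\frac{8V_\varphi}{v_i}+2b_i^2\le\frac{10V_\varphi}{v_i},
\]
the expected divergence is at most $160\eta^2V_\varphi G$.

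Combining the two steps gives $R_T\le G/\eta+176\eta V_\varphi GT=2G\sqrt{176V_\varphi T}\le27G\sqrt{V_\varphi T}$.\qed

\section{Proof of the Upper Bound in Theorem~\ref{th:main}}\label{app:upper}

In a finite model every local estimator has a bounded second moment, so $\Gamma<\infty$ by Lemma~\ref{lem:local}(i). Also $\Gamma>0$, because $\E_{F,z}[\psi_i^2]\ge(r(i)-\bar r(D))^2$ and $\rho$ is nonconstant. For each face $F$, fix an unbiased map $\psi^F$ attaining $\Lambda_F$. Let $\psi_{\max}$ bound the absolute values of the coordinates of all these maps.

\paragraph{Step 1 (Bayesian reduction).}
Both players have finitely many deterministic strategies. By von Neumann's theorem, it suffices to bound the expected regret for each known prior on $(z_1,\dots,z_T)$. Let $A$ be the best set in hindsight, which is now a random variable. In Steps 2--5 we fix a round, condition on the history (including the learner's past randomization), and write $r=r_t$.

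\paragraph{Step 2 (the greedy set).}
Let $S^\circ$ consist of $m$ arms with the largest means $\E[r(i)]$. Choose $\tau$ between the $m$-th and the $(m+1)$-th largest mean. Define
\[
\delta_i=|\E[r(i)]-\tau|,\qquad\mathcal E_i=\{i\in A\triangle S^\circ\},\qquad y_i=\Pr(\mathcal E_i),\qquad\nu=\sum_{i\in S^\circ}y_i=\sum_{i\notin S^\circ}y_i .
\]
We call $S^\circ$ and its complement the two \emph{sides}. If $\nu=0$, we play $S^\circ$ and incur no regret. Otherwise let $w=\max\{1,\lfloor\nu\rfloor\}$ and $\kappa=\min\{1,\nu\}$. Then
\[
w\le\min\{m,K-m\},\qquad y_i\le\kappa,\qquad\nu\le2\kappa w .
\]
Let $Q$ consist of the $w$ arms with the smallest $\delta_i$ on each side, so that $|Q|=2w$. On each side the weights $y_i\in[0,1]$ sum to $\nu$. Considering the cases $\nu\ge1$ and $\nu<1$ separately, we get
\begin{equation}\label{eq:pivot}
\kappa\sum_{i\in Q}\delta_i\le\sum_iy_i\delta_i .
\end{equation}

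Let $X_i=r(i)-\bar r(Q)$. Put $s_i=-1$ on $S^\circ$ and $s_i=1$ elsewhere. Since $\sum_is_i\ind{\mathcal E_i}=0$, we have $r(A)-r(S^\circ)=\sum_is_i\ind{\mathcal E_i}X_i$. Taking expectations and using $\sum_is_iy_i=0$,
\begin{equation}\label{eq:greedy}
\E[r(A)-r(S^\circ)]=-\sum_iy_i\delta_i+\sum_is_i\Cov(\ind{\mathcal E_i},X_i).
\end{equation}

\paragraph{Step 3 (exploration).}
Let $B$ be a set contained in one side and disjoint from $Q$. Define $F(B)$ as the face with $D=Q\cup B$ and $C=S^\circ\setminus D$. It has width $w$, so $\Lambda_{F(B)}\le\Gamma^2/w^2$. For $S$ uniform on $F(B)$, each arm of $B$ lies in $S\triangle S^\circ$ with probability $w/|D|$.

Partition the arms with $y_i>0$ into \emph{classes}. A class $L$ is a nonempty set consisting of all the arms on one side with $p/2<y_i\le p$, for some $p\in\{1,\frac12,\frac14,\dots\}$. For each class let
\[
B=L\setminus Q,\qquad k=2w+|B|,\qquad b=\min\{|B|,w\},\qquad\pi_L=\frac{pk}{56w}.
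\]
Each class has two experiments, and the learner runs each of them with probability $\pi_L$.
\begin{itemize}
\item Experiment $(L,1)$ plays uniformly on $F(B)$.
\item Experiment $(L,2)$ draws a uniformly random $B'\subseteq B$ of size $b$, and plays uniformly on $F(B')$.
\end{itemize}
With the remaining probability the learner plays $S^\circ$.

Summing over the classes, $\sum p\le8\kappa$ and $\sum p|B|\le4\nu\le8\kappa w$. The total probability of exploring is therefore
\[
2\sum_L\pi_L=\frac2{56}\sum_L\Big(2p+\frac{p|B|}w\Big)\le\frac{48}{56}\kappa\le1 .
\]
This also bounds $\Pr(i\in S\triangle S^\circ)$ for $i\in Q$. An arm $i\notin Q$ can be in $S\triangle S^\circ$ only in the experiments of its own class. For such an arm,
\[
\Pr(i\in S\triangle S^\circ)\le\pi_L\Big(\frac wk+\frac b{|B|}\Big)\le\frac{4p}{56}\le\frac{8y_i}{56},
\]
where we used $kb\le3w|B|$. By \eqref{eq:pivot},
\[
\E[r(S^\circ)-r(S)]=\sum_i\delta_i\Pr(i\in S\triangle S^\circ)\le\sum_iy_i\delta_i .
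\]
Adding \eqref{eq:greedy}, we obtain
\begin{equation}\label{eq:cov}
\E[r(A)-r(S)]\le\sum_i|\Cov(\ind{\mathcal E_i},X_i)| .
\end{equation}

\paragraph{Step 4 (estimation).}
Fix a class $L$. Put $\theta=\frac{|B|(2w+b)}{kb}$ if $B\neq\emptyset$, and $\theta=0$ otherwise. Then $0\le\theta\le3$, and
\[
\bar r(Q\cup B)-\bar r(Q)=\theta\,\E_{B'}\big[\bar r(Q\cup B')-\bar r(Q)\big].
\]
Indeed, for $B\ne\emptyset$ both sides equal $\frac{|B|}k(\bar r(B)-\bar r(Q))$. For $i\in L$ define
\[
\widehat X_i=\frac1{\pi_L}\Big(\ind{(L,1)\text{ is run}}\,\psi_i^{F(B)}-\ind{(L,2)\text{ is run}}\,\frac\theta{2w}\sum_{j\in Q}\psi_j^{F(B')}\Big).
\]
Given the adversary's entire sequence, the first term has mean $r(i)-\bar r(Q\cup B)$. The second, including its sign, has mean $\bar r(Q\cup B)-\bar r(Q)$. So $\widehat X_i$ has conditional mean $X_i$.

Since $|Q\cup B'|\le3w$, the average of $\psi^{F(B')}$ over $Q$ has second moment at most $\frac32\Gamma^2/w^2$. Using $|L|\le k$ and $k\ge2w$, we find
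\begin{equation}\label{eq:var}
\sum_{i\in L}y_i\,\E[\widehat X_i^2]\le\frac p{\pi_L}\Big(k+\frac{27}2k\Big)\frac{\Gamma^2}{w^2}=\frac{812\,\Gamma^2}w,
\qquad y_i|\widehat X_i|\le84\,\psi_{\max}.
\end{equation}

For $y_i>0$, let $y_iu_i$ be the posterior probability of $\mathcal E_i$ after the round, so that $\E[u_i]=1$. Put $H_i^2=\E[(\sqrt{u_i}-1)^2]$. The estimate $\widehat X_i$ is known after the round, and hence
\[
\Cov(\ind{\mathcal E_i},X_i)=\Cov(\ind{\mathcal E_i},\widehat X_i)=y_i\,\E[(u_i-1)\widehat X_i].
\]
The identity $u-1=2(\sqrt u-1)+(\sqrt u-1)^2$ now gives
\begin{equation}\label{eq:hell}
|\Cov(\ind{\mathcal E_i},X_i)|\le2y_iH_i\sqrt{\E[\widehat X_i^2]}+84\,\psi_{\max}H_i^2 .
\end{equation}

\paragraph{Step 5 (potential).}
Let $\ell=\log_2(2K)\ge2$ and $\alpha=1-1/\ell$. With $x_i=\Pr(i\in A)$, define
\[
\Phi=\sum_i\big(x_i^\alpha+(1-x_i)^\alpha-1\big)\ge0,\qquad\Omega=\ln(1+\Phi).
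\]
Let $\Phi'$ and $\Omega'$ be their values after the round. Each $y_i$ equals $x_i$ or $1-x_i$. By H\"older's inequality,
\[
\Phi\le\sum_iy_i^\alpha\le K^{1/\ell}(2\nu)^\alpha\le8w .
\]

The weighted AM--GM inequality gives $u^\alpha\le(2\alpha-1)u+(2-2\alpha)\sqrt u$. Since $H_i^2=2-2\E[\sqrt{u_i}]$, it follows that $1-\E[u_i^\alpha]\ge H_i^2/\ell$. By Jensen's inequality, the terms $(1-y_i)^\alpha$ do not increase in expectation. Using the concavity of the logarithm,
\begin{equation}\label{eq:pot}
\Omega-\E[\Omega']\ge\frac{\Phi-\E[\Phi']}{1+\Phi}\ge\frac1{9w\ell}\sum_iy_i^\alpha H_i^2 .
\end{equation}
There are at most two classes for each $p=2^{-j}$, and $\sum_{j\ge0}2^{-j/\ell}\le2\ell$. So \eqref{eq:var} implies
\[
\sum_iy_i^{2-\alpha}\,\E[\widehat X_i^2]\le\frac{3248\,\ell\,\Gamma^2}w .
\]
We apply Cauchy--Schwarz to this bound and \eqref{eq:pot}. The factor $w$ cancels, leaving
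\[
2\sum_iy_iH_i\sqrt{\E[\widehat X_i^2]}\le342\,\ell\,\Gamma\sqrt{\Omega-\E[\Omega']}.
\]
For arms with $y_i<1/T$, we replace \eqref{eq:hell} by the trivial bound $2y_i$. Then \eqref{eq:cov} becomes
\begin{equation}\label{eq:round}
\E[r(A)-r(S)]\le342\,\ell\,\Gamma\sqrt{\Omega-\E[\Omega']}+\frac{2K}T+84\,\psi_{\max}\sum_{i:\,y_i\ge1/T}H_i^2 .
\end{equation}

\paragraph{Step 6 (summing over rounds).}
Initially $\Omega\le\ln(9m)$, and $\Omega\ge0$ at all times. By Cauchy--Schwarz and telescoping, the first terms of \eqref{eq:round} sum in expectation to at most $342\,\ell\,\Gamma\sqrt{T\ln(9m)}$.

For the last term, suppose $y_i\ge1/T$ and set
\[
\tilde u=\frac{y_iu_i+1/T}{y_i+1/T}.
\]
Then $\E[\tilde u]=1$, $|\tilde u-1|\ge|u_i-1|/2$ and $\sqrt{\tilde u}+1\le2(\sqrt{u_i}+1)$. Consequently
\[
-\E[\ln\tilde u]\ge2-2\E[\sqrt{\tilde u}]=\E[(\sqrt{\tilde u}-1)^2]\ge H_i^2/16 .
\]
The left side is the expected decrease of either $\ln(x_i+1/T)$ or $\ln(1-x_i+1/T)$. Both processes are supermartingales, and each stays in an interval of length $\ln(T+1)$. Over all rounds, arm $i$ therefore contributes at most $32\ln(T+1)$ to the expectation of the last sum in \eqref{eq:round}. We conclude that
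\[
\Radv\le342\,\ell\,\Gamma\sqrt{T\ln(9m)}+2K+2688\,\psi_{\max}K\ln(T+1).
\]
Since $\Gamma>0$, the stated bound follows for large $T$.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

For a law $P$ and a signed measure $\xi$ supported within the support of $P$, define the Fisher information
\[
J_S(\xi)=\sum_o\frac{(M_S\xi)(o)^2}{(M_SP)(o)} .
\]

\begin{lemma}\label{lem:plant}
Let $F=(C,D)$ be a face of width $w$, and let $P$ be a finitely supported law on $\Z^K$. For $i\in D$, let $\xi_i$ be a signed measure of total mass zero with $|\xi_i|\le LP$. Suppose that, for some $\lambda>0$:
\begin{enumerate}
\item[(P1)] the means $P[r(j)]$ are equal on $D$, strictly larger on $C$, and strictly smaller outside $C\cup D$;
\item[(P2)] for each $i\in D$, the number $\xi_i[r(j)]-\ind{i=j}$ is the same for all $j\in D$;
\item[(P3)] $\frac1k\sum_{i\in D}J_S(\xi_i)\le1/\lambda$ for every $S\in F$.
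\end{enumerate}
Then $\Riid\ge w\sqrt{\lambda T}/108$ for all sufficiently large $T$. If $F$ is the full face, this holds for all $T\ge\lambda w^2L^2$.
\end{lemma}

\begin{proof}
If $n\le k/2$, put $s=1$ and say that $S\in F$ \emph{marks} the arms of $D\cap S$. Otherwise, put $s=-1$ and say that it marks the arms of $D\setminus S$. Each $S\in F$ marks exactly $w$ arms. Let $d=\lceil w/2\rceil$ and $\varepsilon=\frac19\sqrt{\lambda/T}$. For $G\subseteq D$ with $|G|\le d$, define
\[
P_G=P+s\varepsilon\sum_{i\in G}\xi_i .
\]
For $T\ge\lambda w^2L^2$, this is a probability law with $P_G\ge P/2$.

By (P1), there is a fixed $\gamma>0$ such that, for large $T$, every set outside $F$ is suboptimal by at least $\gamma\ge\varepsilon d$ under every $P_G$. By (P2), a set in $F$ is suboptimal by $\varepsilon$ times the number of arms of $G$ that it does not mark. Let $T_i$ count the rounds in which the played set belongs to $F$ and marks $i$. The regret under $P_G$ is then at least $\varepsilon\sum_{i\in G}(T-\E_G[T_i])$.

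Let $N$ count the rounds played outside $F$. We may assume that the regret under every $P_G$ is at most $w\sqrt{\lambda T}$, since otherwise the claim holds. Then $\E_G[N]\le w\sqrt{\lambda T}/\gamma$, and so $L^2\E_G[N]\le2T/(3\lambda)$ for large $T$. For the full face $N=0$, and no further condition on $T$ is needed.

Draw a uniformly random $G'\subseteq D$ of size $d-1$, then a uniformly random $i\in D\setminus G'$, and let $G=G'\cup\{i\}$. We have $|D\setminus G'|\ge3k/4\ge3w/2$. Since $\sum_jT_j\le wT$, the average of $\E_{G'}[T_i]$ over $i$ is at most $2T/3$.

Bounding the KL divergence by the $\chi^2$ divergence gives
\[
\mathrm{KL}(M_SP_{G'}\,\|\,M_SP_G)\le2\varepsilon^2J_S(\xi_i).
\]
Also $J_S(\xi_i)\le L^2$ for every $S$. By the chain rule and (P3), the KL divergence between the laws of the two histories, averaged over $i$, is at most
\[
2\varepsilon^2\Big(\frac{4T}{3\lambda}+L^2\,\E_{G'}[N]\Big)\le\frac{4\varepsilon^2T}\lambda=\frac4{81}.
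\]
By the inequalities of Pinsker and Jensen, the average of $\E_G[T_i]$ is at most $\frac23T+\frac{\sqrt2}9T\le\frac56T$. Given $G$, the arm $i$ is uniform on $G$. The average regret is therefore at least $\varepsilon dT/6\ge w\sqrt{\lambda T}/108$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
By Lemma~\ref{lem:local}(ii), the full face has no unbiased map. So for some $i$, the function $z\mapsto r(i)-\bar r([K])$ lies outside the span of the functions $z\mapsto M_S(o\mid z)$. Hence there is a signed measure $\xi$ such that $M_S\xi=0$ for all $S$, while the numbers $\xi[r(j)]$ are not all equal. Summing $M_S\xi=0$ over the observations shows that $\xi$ has total mass zero.

Let $U$ be uniform on $\Z^K$, and choose $\varepsilon>0$ so that both $U+\varepsilon\xi$ and $U-\varepsilon\xi$ are probability laws. The actions of any learner have the same distribution under these two laws. The average of the two regrets is therefore
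\[
\frac{\varepsilon T}2\Big(\max_S\xi[r(S)]-\min_S\xi[r(S)]\Big),
\]
and the difference in parentheses is positive because $0<m<K$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}(b)]
Fix a face $F=(C,D)$ attaining $\Gamma$.

\paragraph{Step 1 (base law).}
For a law $P$ on $\Z^K$, let
\[
\lambda(P)=\inf_\psi\frac1k\sum_{i\in D}\E_{z\sim P}\E_{F,z}[\psi_i^2],
\]
where $\psi$ ranges over the unbiased maps. The objective is convex in $\psi$ and linear in $P$, and $P$ ranges over a compact simplex. By Sion's minimax theorem, $\max_P\lambda(P)=\Lambda_F$. The function $\lambda(\cdot)$ is nonnegative, concave and invariant under permutations of $D$. It thus has a maximizer $P^*$ that is invariant under these permutations.

Let $P_1$ assign a state of maximal reward to the arms in $C$, and a state of minimal reward to the arms outside $C\cup D$. It assigns one of these two states to all of $D$, according to a fair coin. With $U$ uniform on $\Z^K$, set
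\[
P=\tfrac14P^*+\tfrac18U+\tfrac58P_1 .
\]
This law has full support and is invariant under permutations of $D$. It satisfies (P1) because $\frac58\cdot\frac12>\frac14$. By concavity, $\lambda:=\lambda(P)\ge\Lambda_F/4>0$.

\paragraph{Step 2 (perturbations).}
Let $M(\cdot\mid z)$ be the law of the observation when $S$ is uniform on $F$. Work in $L^2(MP)$, and let $\ell_z=M(\cdot\mid z)/MP$. Unbiasedness of the coordinate $\psi_i$ means that
\[
\langle\psi_i,\ell_z\rangle=r(i)-\bar r(D)\qquad\text{for every }z .
\]
The solution $\psi_i^*$ of least norm is unique, lies in the span of the $\ell_z$, and depends linearly on the right-hand side. Hence $\sum_i\psi_i^*=0$, and $\psi^*$ is equivariant under permutations of $D$. In particular $\|\psi_i^*\|^2=\lambda$ for all $i$, and
\[
\langle\psi_i^*,\psi_j^*\rangle=\lambda'\Big(\ind{i=j}-\frac1k\Big),\qquad\lambda'=\frac{k\lambda}{k-1}.
\]
Choose signed measures $\xi_i$ such that $\psi_i^*=\lambda'\sum_z\xi_i(z)\ell_z$. Since $P$ has full support, $|\xi_i|\le LP$ for some finite $L$.

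\paragraph{Step 3 (conditions of Lemma~\ref{lem:plant}).}
We have $\langle\ell_z,1\rangle=1$ and $\sum_zP(z)\ell_z=1$. The total mass of $\xi_i$ is thus
\[
\frac{\langle\psi_i^*,1\rangle}{\lambda'}=\frac{P[r(i)-\bar r(D)]}{\lambda'}=0 .
\]
Next, $\xi_i[r(j)-\bar r(D)]=\langle\psi_i^*,\psi_j^*\rangle/\lambda'=\ind{i=j}-1/k$, which gives (P2).

The observation determines $S$. For $S\in F$ we therefore have $M_S\xi_i/M_SP=\psi_i^*/\lambda'$, and so
\[
\sum_{i\in D}J_S(\xi_i)=\frac1{\lambda'^2}\,\E\Big[\sum_{i\in D}(\psi_i^*)^2\ \Big|\ S\Big].
\]
Permutations of $D$ act transitively on $F$, so this quantity is the same for all $S\in F$. It equals its average, $k\lambda/\lambda'^2\le k/\lambda$, which gives (P3).

Lemma~\ref{lem:plant} now yields $\Riid\ge w_F\sqrt{\Lambda_FT}/216$ for large $T$. The argument applies to any face.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose first that the model is finite. If there is no local estimator, the regret is linear and the claim holds. Otherwise, apply the preceding proof to the full face, which has width $m$. Lemma~\ref{lem:local}(ii) and $K-1\ge K/2$ give the stated bound.

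In a general model, the adversary may restrict itself to any finite $\Z'\subseteq\Z$. It is therefore enough to show that $\Vlow(\Z)\le c$ whenever $\Vlow(\Z')<c$ for all finite $\Z'$. Call $\varphi$ \emph{feasible for $\Z'$} if it is local on $\Z'$ and its objective in the definition of $\Vlow(\Z')$ is at most $c$. This is a closed condition on the finitely many values $\varphi(p,y)$ that can occur with states in $\Z'$.

For each pair $(p,y)$ that can occur at all, fix a finite set $\Z_{p,y}$ under which it occurs. Taking $\mu$ uniform on that set shows that feasibility for $\Z_{p,y}$ forces $|\varphi(p,y)|\le b_{p,y}$, for some finite $b_{p,y}$.

Every finite $\Z'$ has a feasible function in the compact product $\prod[-b_{p,y},b_{p,y}]$. To find one, enlarge $\Z'$ by the sets $\Z_{p,y}$ of the finitely many pairs that occur under $\Z'$. Take a function feasible for the enlarged set, and set it to zero on all other pairs. The feasible sets thus have the finite intersection property, and some $\varphi$ is feasible for all finite $\Z'$. This $\varphi$ is local on $\Z$ and shows that $\Vlow(\Z)\le c$.
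\end{proof}

\section{Proofs of Section~\ref{sec:choice}}\label{app:choice}

\begin{proof}[Proof of Theorem~\ref{th:winner}]
All implied constants depend only on $a$ and $a_0$.

\paragraph{Step 1 (upper bounds).}
In case (ii), apply Theorem~\ref{th:alg} with $\varphi_i=r(S)$. In case (i), write $a(x)=\alpha+\beta x$ with $\beta\ne0$, and let
\[
\varphi_i=\frac{a_0+\alpha m+\beta r(S)}\beta\,\ind{I=i}.
\]
The numerator is the denominator of the choice probabilities. So $\varphi_i$ has mean $a(r(i))/\beta=r(i)+\alpha/\beta$ and second moment $\mathcal O(m)$. Theorem~\ref{th:alg} applies again.

\paragraph{Step 2 (hard instance).}
Choose distinct $x_1,x_2,x_3\in[0,1]$ such that the numbers $a_c=a(x_c)$, $c\in[3]$, are not all zero. Choose $\omega\in\R^3$ with
\[
\sum_c\omega_c=0,\qquad\sum_c\omega_cx_c=1,\qquad\text{and in case (ii) also}\quad\sum_c\omega_ca_c=0 .
\]
Such choices exist in case (ii). If $a$ is constant, the third condition follows from the first. If $a$ is not affine, the functions $1,x,a(x)$ are linearly independent on some three points.

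Identify the state $x_c$ with $c$. Under $P$, draw $\mu\sim\mathrm{Dir}(1,1,1)$, and then draw the $K$ states independently from $\mu$. Define
\[
\xi_i(z)=\omega_{z(i)}\ \E_{\mu\sim\mathrm{Dir}(2,2,2)}\prod_{j\ne i}\mu_{z(j)} .
\]
The density of $\mathrm{Dir}(2,2,2)$ with respect to $\mathrm{Dir}(1,1,1)$ is $60\mu_1\mu_2\mu_3$, which is at most $15\mu_c$ for each $c$. Hence $|\xi_i|\le15\|\omega\|_\infty P$.

Summing $\xi_i$ over $z(i)$ gives zero. So $\xi_i$ has total mass zero, $\xi_i[r(j)]=\ind{i=j}$, and $J_S(\xi_i)=0$ when $i\notin S$. Conditions (P1) and (P2) hold for the full face.

\paragraph{Step 3 (Fisher information).}
Let $i\in S$, and let $N_c$ be the number of arms of $S$ in state $c$. By the formula for Dirichlet moments, the marginal of $P$ on the states in $S$ is $2\prod_cN_c!/(m+2)!$. The ratio of the marginal of $\xi_i$ to that of $P$ is $s_{z(i)}$, where
\[
s_c=\frac{60\,\omega_c\prod_{c'\ne c}(N_{c'}+1)}{(m+3)(m+4)},\qquad|s_c|\le15|\omega_c| .
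\]
The vector $\big((N_c+1)s_c\big)_c$ is proportional to $\omega$. For every $f\in\R^3$ orthogonal to $\omega$, we therefore have
\begin{equation}\label{eq:orth}
\sum_cN_cf_cs_c=-\sum_cf_cs_c=\mathcal O(\|f\|_\infty).
\end{equation}

The observation is a function of $(\sigma,N,I)$, even when the multiset is revealed, and $\sigma$ is independent of $(z,I)$. By Jensen's inequality,
\[
J_S(\xi_i)\le\E_P\Big[\big(\E_P[s_{z(i)}\mid N,I]\big)^2\Big].
\]
Let $A=\sum_cN_ca_c$ and $U=\sum_cN_cs_c$. Put $e=\sum_cN_ca_cs_c/A$ if $A>0$, and $e=0$ otherwise. We have $U=\mathcal O(1)$ by \eqref{eq:orth}. Also $e=\mathcal O(1)$, since it is an average of the $s_c$.

Given $N$, arm $i$ is in state $c$ with probability $N_c/m$. If $A>0$, conditioning further on $I=i$ reweights this probability by $a_c$. Conditioning on another winner in $S$ reweights it by $A-a_c$. Thus
\[
\E_P[s_{z(i)}\mid N,I]=
\begin{cases}
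U/m&\text{if }I=0\text{ or }A=0,\\
e&\text{if }I=i\text{ and }A>0,\\
(U-e)/(m-1)&\text{if }I\in S\setminus\{i\}\text{ and }A>0.
\end{cases}
\]
By symmetry, $\Pr(I=i\mid N)\le1/m$. It follows that
\[
J_S(\xi_i)\le\mathcal O(m^{-2})+\frac{\E_P[e^2]}m .
\]

In case (i), this is $\mathcal O(1/m)$. In case (ii), we may also apply \eqref{eq:orth} with $f=(a_1,a_2,a_3)$. For a state $c$ with $a_c>0$, this gives $e=\mathcal O(1/(1+N_c))$. Under $P$, the vector $N$ is uniform over the nonnegative integer triples summing to $m$. Each value of $N_c$ thus has probability at most $2/(m+2)$. Hence $\E_P[e^2]=\mathcal O(1/m)$, and $J_S(\xi_i)=\mathcal O(m^{-2})$.

Only the $m$ arms of $S$ contribute to the sum in (P3). That condition therefore holds with $\lambda=cK$ in case (i) and $\lambda=cKm$ in case (ii), for a constant $c>0$. Lemma~\ref{lem:plant} with $w=m$ gives both lower bounds and both thresholds on $T$.
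\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ranking}]
The ranking reveals the winner. The upper bounds thus follow from Theorem~\ref{th:alg}, with $V_\varphi=m$ for linear attraction and $V_\varphi=m^2$ for exponential attraction. By Theorem~\ref{th:lower}, it remains to prove that $\Vlow\ge m/4$ in the first case and $\Vlow\ge m^2/4$ in the second.

\paragraph{Step 1 (reduction to one variable).}
Let $\varphi$ be a local estimator. Give arm $i$ reward $x$ and give the other played arms a common reward $b$. Put
\[
Z=x+(m-1)b,\qquad\vartheta=a(x)/a(b).
\]
Because $\sigma$ is uniform, the ranking of the positions is uniform and independent of the ranking of the arms. The conditional mean of $\varphi_i$, given that arm $i$ has rank $j$, is therefore a function $f(Z,j)$ of $Z$ and $j$ alone.

The rank of $i$ exceeds $j$ with probability $\prod_{l=1}^j\frac{m-l}{\vartheta+m-l}$. Hence $\E[\varphi_i]=G_Z(\vartheta)$, where
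\[
G_Z(\vartheta)=f(Z,1)+\sum_{j=1}^{m-1}\big(f(Z,j+1)-f(Z,j)\big)\prod_{l=1}^j\frac{m-l}{\vartheta+m-l}.
\]
This rational function tends to $f(Z,1)$ at infinity. If $f(Z,\cdot)$ is not constant, let $j$ be the largest index with $f(Z,j+1)\ne f(Z,j)$. Then $G_Z$ has a pole at $-(m-j)$.

\paragraph{Step 2 (comparing different sums).}
For $Z\in(0,m)$, let $I_Z$ be the open interval of those $b\in(0,1)$ with $Z-(m-1)b\in(0,1)$. It contains $Z/m$. Locality gives
\begin{equation}\label{eq:rational}
G_Z(\vartheta)-Z=h(b,\dots,b)-(m-1)b\qquad\text{for }b\in I_Z .
\end{equation}
For linear attraction put $s=1/b$, so that $\vartheta=Zs-(m-1)$. For exponential attraction put $s=e^{-\beta mb}$, so that $\vartheta=e^{\beta Z}s$. In both cases, the left side of \eqref{eq:rational} is a rational function $g_Z(s)$.

The right side of \eqref{eq:rational} does not depend on $Z$, and $I_Z\cap I_{Z'}$ contains an interval when $Z'$ is close to $Z$. So $g_{Z'}=g_Z$ for such $Z'$. Since $(0,m)$ is connected, all the $g_Z$ equal one rational function $g$. Letting $s\to\infty$ shows that
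\[
f(Z,1)=Z+c\qquad\text{for all }Z\in(0,m),\qquad\text{where }c=g(\infty).
\]

\paragraph{Step 3 (second moments).}
Let $\mu$ be the point mass at $Z/m$. The rank of $i$ is then uniform, and
\[
\E[\varphi_i^2]\ge\frac1m\sum_{j=1}^mf(Z,j)^2 .
\]
Since $\sup_{Z\in(0,m)}(Z+c)^2\ge m^2/4$, the term $j=1$ alone gives $\Vlow\ge m/4$.

For exponential attraction, suppose that $f(Z,\cdot)$ is not constant. Then $g$ has a pole at $s=-(m-j)e^{-\beta Z}$ for some $j\in[m-1]$. A rational function has finitely many poles, so this happens for only finitely many $Z$. For every other $Z$ we have $f(Z,j)=Z+c$ for all $j$. This gives $\Vlow\ge m^2/4$.
\end{proof}

\end{document}
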